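# Bounding the Price of Strong Compatibility in Non-Terminally Separated Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constituents of an Unambiguous Weakly Non-Terminally Separated (UWNTS) grammar never cross in the sentences that it generates. In the Strongly Compatible subclass (UWNTS-SC) they cannot cross in any string at all. We ask how much parsing performance this guarantee can cost. Constituents that overlap themselves are necessarily lost, so we consider treebanks without them. For constituents of length at most $n$ over $q$ symbols, we show that the best recall, $F_1$ and $W$ scores drop by a factor of at most $q(q-1)\lfloor n^2/4\rfloor/\lfloor q^2/4\rfloor<n^2$. This bound is asymptotically exact, constant included, for every $q\ge2$. It comes from a single random non-overlapping set that contains every unbordered string $s$ with probability at least $1/|s|^2$. We also show that $\Theta(n^3\log q)$ strongly compatible grammars are needed in the worst case to recover all the gold brackets. This is the order of the least number of non-overlapping codes that cover the unbordered strings of length $n$.

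## 1 Introduction

Unambiguous Non-Terminally Separated grammars are of interest in grammatical inference because they can be PAC-learned [5]. Luque and Infante-Lopez [10] generalized them to UWNTS grammars, and bounded the score that any such grammar can obtain against a gold treebank. They noted that constituents which fit together in the treebank may cross in a new sentence, and introduced the UWNTS-SC grammars to exclude this. On the WSJ10 corpus, the restriction lowered the best recall from 69.0% to 61.1%.

In this paper we ask how large the loss can be in general. A string that overlaps itself can never be a constituent of a UWNTS-SC grammar, so the question concerns the remaining strings, called unbordered. Each of them is acceptable alone, and any loss comes from conflicts between them. We call the worst ratio between the optimal scores of the two classes the *price of strong compatibility*.

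For constituents of length 2 the answer is classical. If we read $ab$ as an arc from $a$ to $b$, a strongly compatible set is part of a directed cut, and a random cut keeps a quarter of the arcs. For length $n$, the direct analogue gives random values to the prefix and suffix variables in the integer program of [10]. It bounds the price only by $4^{n-1}$.

Strongly compatible sets of strings of one length are known as non-overlapping, or cross-bifix-free, codes. The largest have $\Theta(q^n/n)$ elements [8], and their structure and size continue to be studied [2,3,12,13]. Those results count all strings equally, whereas a treebank weights them arbitrarily. In the other direction, Chikhi et al. [4] constructed about $3n^2/\pi^2$ pairwise overlapping unbordered strings of length at most $n$ over three symbols. We know of no published polynomial upper bound for the weighted problem.

We determine the price asymptotically for every alphabet. It is $(1/2-o(1))n^2$ for two symbols and $(3/4-o(1))n^2$ for three or four, and the constant tends to 1 as the alphabet grows. The upper bound randomizes a classical construction, the bisection of a free monoid, so that a product of two lengths becomes a martingale. It also gives a deterministic polynomial-time algorithm. The lower bound combines the concatenation process of [4] with nested directed cuts, and uses the upper bound to build these cuts.

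Finally, we allow several grammars to share the constituents. Counting shows only that $\Omega(n)$ grammars may be needed, and the price raises this to $\Omega(n^2)$. We prove that the right order is $n^3\log q$.

## 2 Notation and Definitions

The alphabet $\Sigma$ has $q\ge2$ symbols. Prefixes and suffixes are non-empty, and they are *proper* if they are shorter than the string. Two strings, possibly equal, *overlap* if a proper suffix of one is a proper prefix of the other.

A *border* of $s$ is a proper prefix that is also a suffix. The shortest border of $s$, if there is one, has length at most $|s|/2$. We write $U_n$ for the set of unbordered strings of length $n$. For a weight function $w$, we write $w(C)=\sum_{s\in C}w(s)$.

### 2.1 UWNTS and UWNTS-SC Grammars

A *treebank* $(S,B)$ is a finite set $S$ of sentences with a gold bracketing of each. Brackets that span one symbol or a whole sentence are ignored. The *candidates* are the strings of length at least 2 that occur as proper substrings of sentences.

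A set $C$ of strings is *compatible in* $S$ if any two occurrences of its members in a sentence are nested or disjoint. It is *strongly compatible* if no two of its members, equal or not, overlap. We use grammars only through the following characterization.

**Theorem 1 ([10, Theorems 1 and 2]).** *A UWNTS grammar that generates all the sentences of $S$ brackets exactly the proper occurrences of the members of some set $C$ of candidates. The sets obtained from UWNTS grammars are exactly those compatible in $S$. The sets obtained from UWNTS-SC grammars are exactly the strongly compatible ones.*

Let $K$ be the number of gold brackets. Let $c(s)$ and $d(s)$ count the proper occurrences of $s$ that are, and are not, bracketed in $B$. A set $C$ has $H=c(C)$ hits and $M=d(C)$ misses, and its scores [10] are

$$W=H-M,\qquad R=\frac HK,\qquad F_1=\frac{2H}{K+H+M}.$$

### 2.2 The Price of Strong Compatibility

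The treebank $\{(aa)b\}$ is parsed perfectly by a UWNTS grammar, while no UWNTS-SC grammar obtains a hit. So the ratio between the two classes can be bounded only after setting bordered constituents aside.

**Definition 1.** An *$(n,q)$-treebank*, for $n\ge2$, is a treebank over $q$ symbols in which every string with $c(s)>0$ is unbordered and has length at most $n$. For $\sigma\in\{W,R,F_1\}$, the *price* $\rho_\sigma(n,q)$ is the supremum of

$$\frac{\text{best score }\sigma\text{ of a UWNTS grammar}}{\text{best score }\sigma\text{ of a UWNTS-SC grammar}}$$

over the $(n,q)$-treebanks for which the numerator is positive.

The sentences may have any length. Our bounds are expressed with

$$\gamma_q=\frac{\lfloor q^2/4\rfloor}{q(q-1)}>\frac14,\qquad \Lambda(n,q)=\frac{\lfloor n^2/4\rfloor}{\gamma_q}=\Bigl(1-\frac1{2\lceil q/2\rceil}\Bigr)n^2-O(1).$$

## 3 A Random Bisection and Its Relationship to the Price

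In this section we define a random strongly compatible set that does not depend on the treebank. We bound the probability that it contains a given string, and deduce the upper bound for the price.

**Definition 2.** A *bisection* is built as follows. Partition $T_1=\Sigma$ into sets $\mathcal L_1$ and $\mathcal R_1$. For $k=2,3,\dots$, let

$$T_k=\bigcup_{i=1}^{k-1}\mathcal L_i\,\mathcal R_{k-i},$$

and partition $T_k$ into sets $\mathcal L_k$ and $\mathcal R_k$, which may be empty. The members of $T=\bigcup_kT_k$ are the *tokens*. We write $\mathcal L=\bigcup_k\mathcal L_k$ and $\mathcal R=\bigcup_k\mathcal R_k$.

Bisections go back to Schützenberger; see [9, Chapter 5]. The same recursion produces all the maximal non-overlapping codes [12]. The following properties are known (compare [12, Proposition 2 and Theorem 6]), and we include a short proof.

**Lemma 1.** *In every bisection:*

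1. *$T$ is strongly compatible;*
2. *no prefix of a member of $\mathcal L$ is a suffix of a member of $\mathcal R$;*
3. *every token of length at least 2 has exactly one factorization $uv$ with $u\in\mathcal L$ and $v\in\mathcal R$.*

*Proof.* Let $\mathcal P$ consist of $\mathcal L$ and the proper prefixes of tokens. Let $\mathcal Q$ consist of $\mathcal R$ and the proper suffixes of tokens. For (1) and (2) it suffices to show that $\mathcal P\cap\mathcal Q=\emptyset$.

Suppose that $t$ is a shortest member of $\mathcal P\cap\mathcal Q$. If $t\notin\mathcal L$, take a shortest token that has $t$ as a proper prefix, and write it as $uv$ with $u\in\mathcal L$, $v\in\mathcal R$. The string $t$ is neither $u$ nor a proper prefix of $u$. Hence $t=ut'$, where $t'$ is a proper prefix of $v$. As $t$ is a suffix of a token, $t'$ is a proper suffix of that token. Thus $t'\in\mathcal P\cap\mathcal Q$, against the choice of $t$. So $t\in\mathcal L$. Symmetrically $t\in\mathcal R$, a contradiction.

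For (3), suppose that $uv=u'v'$ are two such factorizations with $|u|<|u'|$. Then $u'=ut$ and $v=tv'$ for a non-empty $t$, so $u'$ and $v$ overlap. This contradicts (1). □

**Definition 3.** In the *random bisection*, $\mathcal L_1$ is a uniformly chosen set of $\lfloor q/2\rfloor$ symbols. Given the previous stages, the tokens in $T_k$ are placed independently. A token $uv$, with $u\in\mathcal L$ and $v\in\mathcal R$, goes to $\mathcal L_k$ with probability $|u|/k$ and to $\mathcal R_k$ with probability $|v|/k$.

For instance, condition on $a\in\mathcal L$ and $b\in\mathcal R$. The string $aabb$ becomes a token if $ab\in\mathcal L$ and $abb\in\mathcal R$, or if $ab\in\mathcal R$ and $aab\in\mathcal L$. Each alternative has probability $\frac12\cdot\frac13$. In longer strings, repeated substrings make the decisions at different positions dependent. The next proof avoids these dependencies by following only the two ends.

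**Theorem 2.** *In the random bisection, every unbordered string $s$ of length $n\ge2$ satisfies*

$$\Pr[s\in T]\ge\frac1{\Lambda(n,q)}>\frac1{n^2}.$$

*Proof.* For $1\le k\le n-1$, let $u_k$ be the longest prefix of $s$ that is a token of length at most $k$. Let $v_k$ be the longest such suffix. Define

$$X_k=|u_k|\cdot\mathbf 1[u_k\in\mathcal L],\qquad Y_k=|v_k|\cdot\mathbf 1[v_k\in\mathcal R].$$

The first and last symbols of $s$ differ, so $\mathbb E[X_1Y_1]=\gamma_q$.

Let $k\le n-2$ and condition on the first $k$ stages, which determine $T_{k+1}$. Let $p$ be the prefix of $s$ of length $k+1$. If $p\notin T_{k+1}$, then $X_{k+1}=X_k$. Otherwise $p=uv$ with $u\in\mathcal L$ and $v\in\mathcal R$. In this case $u_k=u$, because a longer $u_k$ would overlap $v$. So $X_k=|u|$, and $X_{k+1}$ equals $k+1$ with probability $|u|/(k+1)$ and $0$ otherwise. In both cases the conditional expectation of $X_{k+1}$ is $X_k$. Symmetrically, that of $Y_{k+1}$ is $Y_k$.

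Since $s$ is unbordered, its prefix and its suffix of length $k+1$ are different strings. Therefore $X_{k+1}$ and $Y_{k+1}$ are conditionally independent, and $X_kY_k$ is a martingale. This gives

$$\mathbb E[X_{n-1}Y_{n-1}]=\gamma_q.\tag{1}$$

By Lemma 1, the occurrences in $s$ of tokens shorter than $s$ are nested or disjoint. They include every symbol. So the maximal ones form a factorization $s=t_1\cdots t_e$, with $e\ge2$, $t_1=u_{n-1}$ and $t_e=v_{n-1}$.

If $X_{n-1}Y_{n-1}>0$, then $t_1\in\mathcal L$ and $t_e\in\mathcal R$. Hence $t_i\in\mathcal L$ and $t_{i+1}\in\mathcal R$ for some $i$. The string $t_it_{i+1}$ is a token, and by maximality it must be all of $s$. Thus $s\in T$ and $X_{n-1}+Y_{n-1}=n$. In every case, then,

$$X_{n-1}Y_{n-1}\le\lfloor n^2/4\rfloor\cdot\mathbf 1[s\in T].\tag{2}$$

The theorem follows from (1) and (2). □

**Corollary 1.** *Let $E$ be a finite set of unbordered strings of length at least 2, with non-negative rational weights $w$. A strongly compatible set $C\subseteq E$ with*

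$$w(C)\ge\sum_{s\in E}\frac{w(s)}{\Lambda(|s|,q)}$$

*can be computed in deterministic polynomial time.*

*Proof.* We use the method of conditional expectations with

$$\Phi=\sum_{s\in E}\frac{w(s)X(s)Y(s)}{\lfloor|s|^2/4\rfloor}.$$

Here $X(s)$ and $Y(s)$ are defined as above, from the longest proper prefix and suffix of $s$ that have been placed so far.

First place the symbols one at a time, keeping the conditional expectation of $\Phi$ from decreasing. This needs only the probability that two given symbols fall on prescribed sides in a uniform completion of the partition. Afterwards, $\Phi$ is at least the required sum.

Then place the tokens that are proper substrings of members of $E$, one at a time and by increasing length. There are polynomially many. A placement affects at most one of $X(s)$ and $Y(s)$, and the random placement preserves its expectation. So one of the two choices does not decrease $\Phi$, and we take it. At the end $C=E\cap T$ is determined, and $w(C)\ge\Phi$ by (2). □

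**Theorem 3.** *For all $n,q\ge2$ and $\sigma\in\{W,R,F_1\}$, we have $\rho_\sigma(n,q)\le\Lambda(n,q)$.*

*Proof.* Let $E$ be a set compatible in $S$ with the best score. Put $w=c-d$ if $\sigma=W$, and $w=c$ otherwise. Removing the strings with $w(s)\le0$ does not lower the score. The remaining strings have $c(s)>0$, so they are unbordered and have length at most $n$.

Corollary 1 gives a strongly compatible $C\subseteq E$ with $w(C)\ge w(E)/\Lambda(n,q)$, and Theorem 1 gives a grammar for $C$. This settles $W$ and $R$. It also settles $F_1$, whose denominator cannot increase when passing to a subset. □

## 4 The Construction of Conflicting Constituents

In this section we construct a large weighted family of which any strongly compatible set can use little. We prescribe only the two ends of each constituent and leave the middle free. This will let us use the same family for both lower bounds in Sect. 5.

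### 4.1 Separated Pairs

**Definition 4.** Let $(u,v)$ be a pair of non-empty strings.

- Its *size* is $\max(|u|,|v|)$.
- It is *separated* if no prefix of $u$ is a suffix of $v$, whole strings included.
- A pair $(u',v')$ *extends* it if $u$ is a prefix of $u'$ and $v$ is a suffix of $v'$.
- A string *fits* it if the string has $u$ as a proper prefix and $v$ as a proper suffix.
- A set *uses* it if some member of the set fits it.

A set that uses an extension of a pair also uses the pair. The next lemma fills in the middle of a separated pair. Insertion in the middle of unbordered strings goes back to Nielsen [11].

**Lemma 2.** *Let $(u,v)$ be separated and of size at most $\ell$.*

1. *For every $n\ge2\ell$, some string in $U_n$ fits $(u,v)$.*
2. *For every $k\ge0$ there is a set $D$ of strings of length $2\ell+2k$, with*
$$|D|\ge\frac{q^{2k}}{2(2\ell+2k)^2},$$
*such that $(r,s)$ is a separated extension of $(u,v)$ for all distinct $r,s\in D$.*

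*Proof.* Let $a$ be the first symbol of $u$ and $b$ the last symbol of $v$, so that $a\ne b$. Put $u'=ua^{\ell-|u|}$ and $v'=b^{\ell-|v|}v$. A prefix of $u'$ that is a suffix of $v'$ begins with $a$ and ends with $b$. It can therefore be no longer than $u$ and no longer than $v$. Hence $(u',v')$ is separated.

For (1), apply this padding with $\lfloor n/2\rfloor$ in place of $\ell$. Take $u'v'$ if $n$ is even and $u'av'$ if $n$ is odd. This string has no border of length at most $n/2$, so it is unbordered.

For (2), consider $u'zv'$ with $z$ uniform in $\Sigma^{2k}$. If it is bordered, it has a border of length $\ell+i$ with $1\le i\le k$. This means that $u'x=yv'$, where $x$ and $y$ are the first and last $i$ symbols of $z$. In this equation $y$ determines $x$, and the first symbol of $y$ is fixed. So it holds with probability at most $q^{-i-1}$.

These probabilities sum to at most $1/2$, so at least $q^{2k}/2$ of the strings $u'zv'$ are unbordered. Theorem 2 gives a strongly compatible subset $D$ of the stated size. Distinct members $r,s$ of $D$ have equal lengths and do not overlap, so $(r,s)$ is separated. □

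### 4.2 Combining Weightings

Fix an integer $m\ge1$, and let $\mathcal S_m$ be the set of separated pairs of size at most $m$.

**Definition 5.** A non-negative weighting of $\mathcal S_m$ is *admissible* if the pairs used by any strongly compatible set have total weight at most 1. We write $\lambda(u,v)$ for the largest total weight of an admissible weighting supported on extensions of $(u,v)$.

By Lemma 2(1), each pair in $\mathcal S_m$ is used by some strongly compatible set. Hence the admissible weightings form a bounded rational polytope, and the maximum exists. Note that $\lambda(u,v)\ge1$ for $(u,v)\in\mathcal S_m$.

**Lemma 3.**

1. *For every pair, $\lambda(u,v)\ge\lambda(uv,v)+\lambda(u,uv)$.*
2. *Let $D$ be a finite set of at least two strings, with $\lambda(r,s)\ge\theta$ for all distinct $r,s\in D$. Then there is an admissible weighting of total weight at least $\theta/\gamma_{|D|}$ supported on extensions of these pairs.*

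*Proof.* For (1), both $(uv,v)$ and $(u,uv)$ extend $(u,v)$. A strongly compatible set cannot use both, because $uv$ would be a proper prefix of a member and a proper suffix of a member. So the sum of their optimal weightings is admissible.

For (2), add the optimal weightings of the $|D|(|D|-1)$ pairs. Let $C$ be strongly compatible. The elements of $D$ that are proper prefixes of members of $C$, and those that are proper suffixes, form disjoint sets. Hence $C$ uses at most $\lfloor|D|^2/4\rfloor$ of the pairs $(r,s)$. Dividing the sum by this number makes it admissible. □

Since $1/\gamma_{|D|}\ge4(1-1/|D|)$, the second rule gains almost a factor of 4 each time the size roughly doubles.

**Lemma 4.** *For every $0<\varepsilon\le1/2$ there is a number $\mu$, independent of $m$ and $q$, with the following property. If $(u,v)$ is separated and has size $\ell\ge\mu$, and $j\ge0$ is an integer with $2^j\ell\le(1-\varepsilon)m$, then $\lambda(u,v)\ge(1-\varepsilon)4^j$.*

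*Proof.* Choose $\mu$ so that every integer $\ell\ge\mu$ satisfies

$$4^{\lfloor\sqrt\ell\rfloor}\ge32\ell^3,\qquad e^{4/\sqrt\ell}\le\frac1{1-\varepsilon},\qquad \frac2\ell\le\varepsilon.$$

Put $\ell_0=\ell$ and $\ell_{i+1}=2\ell_i+2\lfloor\sqrt{\ell_i}\rfloor$. Then $\ell_i\ge2^i\ell$, and so

$$\ell_j\le2^j\ell\prod_{i<j}\bigl(1+\ell_i^{-1/2}\bigr)\le2^j\ell\,e^{4/\sqrt\ell}\le m.$$

Let $\theta_i$ be the minimum of $\lambda$ over the separated pairs of size at most $\ell_i$. The last inequality gives $\theta_j\ge1$.

For a separated pair of size at most $\ell_i$, apply Lemma 2(2) with $k=\lfloor\sqrt{\ell_i}\rfloor$. The resulting set $D$ consists of at least $4^k/(32\ell_i^2)\ge\ell_i$ strings of length $\ell_{i+1}$. By Lemma 3(2), $\theta_i\ge4(1-1/\ell_i)\theta_{i+1}$. As $\sum_i1/\ell_i\le2/\ell\le\varepsilon$, we obtain $\theta_0\ge(1-\varepsilon)4^j$. □

### 4.3 An Asymptotically Optimal Weighting

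Lemma 4 alone gives the order $m^2$, but not the right constant. To lose nothing, the doubling must start from two long strings whose lengths are both just below $m$ divided by a power of 2. We use Lemma 3(1) to reach such pairs first. The tree in the following proof is the Christoffel tree [1], which encodes the concatenation process used in [4].

**Theorem 4.** *As $m\to\infty$, there are admissible weightings of $\mathcal S_m$ of total weight at least $(1-o(1))m^2/\gamma_q$, uniformly in $q\ge2$.*

*Proof.* Fix $0<\varepsilon\le1/2$, take $\mu$ from Lemma 4, and put $N=(1-\varepsilon)m$. We show that $\lambda(a,b)\ge(1-\varepsilon)^4N^2$ for all distinct symbols $a,b$, once $m$ is large in terms of $\varepsilon$. Lemma 3(2) with $D=\Sigma$ then proves the theorem.

Consider the binary tree with root $(a,b)$ in which $(u,v)$ has children $(uv,v)$ and $(u,uv)$. Every node is separated. To see this, follow the path to it while building a bisection with $a\in\mathcal L$ and $b\in\mathcal R$. Place $uv$ in $\mathcal L$ when moving to the first child, and in $\mathcal R$ when moving to the second. These strings have increasing lengths, so the choices are consistent. Lemma 1(2) now applies.

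Walk down the tree at random. From a node with lengths $(x,y)$, go to the first child with probability $x/(x+y)$ and to the second with probability $y/(x+y)$. By induction, a given descendant with lengths $(x',y')$ is reached with probability

$$\frac{xy}{x'y'}.\tag{3}$$

Call a node *good* if its size is at least $\mu$ and both its lengths lie in $[(1-\varepsilon)h,h]$, where $h=N/2^j$ for some integer $j\ge0$. By Lemma 4, a good node $(u,v)$ satisfies

$$\lambda(u,v)\ge(1-\varepsilon)\frac{N^2}{h^2}\ge(1-\varepsilon)^3\frac{N^2}{|u||v|}.\tag{4}$$

We now show that the walk is likely to meet a good node. Put $A=\max(4/\varepsilon,2\mu)$ and choose an integer $\tau$ with $(1-\varepsilon/(4A))^\tau\le\varepsilon$. Assume that $m$ is large enough that $N\ge(4A)^\tau$.

Divide the walk into phases. A phase that starts at size $y$ ends at the first node that is good or has size greater than $2Ay$. The walk stops at a good node, or after $\tau$ phases. Each step increases the size and at most doubles it. So every phase starts at a size $y\le(4A)^{\tau-1}$, and in particular $Ay\le N$.

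Consider a phase that starts with lengths $(x,y)$, where by symmetry $x\le y$. Choose $j\ge0$ such that $h=N/2^j$ lies in $[Ay,2Ay)$. Then $x\le y\le\varepsilon h/4$. Put $y_i=y+ix$ for $i\ge0$, and let $y_f$ and $y_g$ be the first and last terms in $[(1-\varepsilon)h,h]$. We have

$$y_g-y_f\ge\varepsilon h-2x\ge\varepsilon h/2.$$

For $f\le i<g$, take the second child $i$ times and then the first child once. This leads to a node with lengths $(y_{i+1},y_i)$. Its size is at least $h/2\ge\mu$, so it is good, and its size is less than $2Ay$. None of these nodes is an ancestor of another. By (3), the phase ends at a good node with probability at least

$$\sum_{i=f}^{g-1}\frac{xy}{y_iy_{i+1}}=\frac y{y_f}-\frac y{y_g}\ge\frac{\varepsilon y}{2h}\ge\frac{\varepsilon}{4A}.$$

Therefore the walk stops at a good node with probability at least $1-\varepsilon$.

The stopping nodes are the leaves of a finite subtree in which every internal node has both children. By (3), the walk stops at a leaf $(u,v)$ with probability $1/(|u||v|)$. Applying Lemma 3(1) at the internal nodes and (4) at the good leaves gives

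$$\lambda(a,b)\ge(1-\varepsilon)^3N^2\sum_{\text{good leaves }(u,v)}\frac1{|u||v|}\ge(1-\varepsilon)^4N^2.\qquad\square$$

## 5 Tight Bounds for Treebanks

We now turn weightings into treebanks. No extra symbols or repeated sentences are needed.

**Lemma 5.** *Let $n\ge2$, and let $w$ assign non-negative integers to the strings of $U_n$. There is an $(n,q)$-treebank, parsed perfectly by a UWNTS grammar, in which $c=w$ on $U_n$ and $c=0$ elsewhere.*

*Proof.* Write each $s\in U_n$ as $at$, where $a$ is a symbol. For $1\le i\le w(s)$, include the sentence $at^{i+1}$ with a single bracket around its prefix $s$. These sentences are all distinct.

Any other occurrence of a substring of length $n$ lies inside $t^{i+1}$. As $|t|=n-1$, that substring begins and ends with the same symbol. So each sentence has exactly one occurrence of a member of $U_n$. The support of $w$ is thus compatible in $S$ and reproduces the gold bracketing. □

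### 5.1 Parsing with One Grammar

**Theorem 5.** *For $\sigma\in\{W,R,F_1\}$, as $n\to\infty$,*

$$\rho_\sigma(n,q)=(1-o(1))\,\Lambda(n,q)=\Bigl(1-\frac1{2\lceil q/2\rceil}-o(1)\Bigr)n^2,$$

*uniformly in $q\ge2$. For $W$ and $R$, the lower bound holds on treebanks that a UWNTS grammar parses perfectly.*

*Proof.* The upper bound is Theorem 3. For the lower bound, take a rational admissible weighting from Theorem 4 with $m=\lfloor n/2\rfloor$. By Lemma 2(1), we can move the weight of each pair to a string of $U_n$ that fits it. Every strongly compatible set then has weight at most 1.

Multiply by a common denominator $\alpha$. This gives integer weights $w$ of total $K$, such that strongly compatible sets weigh at most $\alpha$ and

$$K/\alpha\ge(1-o(1))\Lambda(n,q).$$

On the treebank of Lemma 5, a UWNTS grammar has $W=K$ and $R=1$. Every UWNTS-SC grammar has at most $\alpha$ hits, and so $W\le\alpha$ and $R\le\alpha/K$. This settles these two measures.

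For $F_1$, let $n\ge3$ and let $a,b$ be distinct symbols. Add $K'$ sentences $(ab)^j$ with distinct exponents $j>J\ge1$, and bracket only the first $ab$ in each. They contain no member of $U_n$. So the support of $w$ is still compatible, and it has $F_1=2K/(2K+K')$.

A strongly compatible set without $ab$ has $F_1\le2\alpha/(K+K')$. A set with $ab$ has at least $J$ misses, so it satisfies the same bound when $J$ is large enough. The ratio of the best scores is therefore at least

$$\frac K\alpha\cdot\frac{K+K'}{2K+K'},$$

which tends to $K/\alpha$ as $K'\to\infty$. □

For $n=3$ the bound is exact. Give weight 1 to the $2q(q-1)$ strings $aab$ and $abb$ with $a\ne b$. A strongly compatible set contains at most one of $aab$ and $abb$, and its first symbols are disjoint from its last symbols. So it weighs at most $\lfloor q^2/4\rfloor$, and the argument above gives $\rho_\sigma(3,q)=\Lambda(3,q)$.

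### 5.2 Parsing with Several Grammars

**Definition 6.** Let $\chi(n,q)$ be the least $p$ with the following property: every $(n,q)$-treebank has $p$ UWNTS-SC grammars such that each gold bracket is proposed by at least one of them.

**Theorem 6.** *As $n\to\infty$, uniformly in $q\ge2$,*

$$\Bigl(\frac1{54}-o(1)\Bigr)\,n\,\Lambda(n,q)\log_2q\;\le\;\chi(n,q)\;\le\;\bigl\lceil(n+1)\,\Lambda(n,q)\ln q\bigr\rceil.$$

*In particular, $\chi(n,q)=\Theta(n^3\log q)$. The same bounds hold for the least number of non-overlapping codes whose union is $U_n$.*

*Proof.* Take $p=\lceil(n+1)\Lambda(n,q)\ln q\rceil$ independent random bisections. By Theorem 2, an unbordered string of length between 2 and $n$ is a token in none of them with probability at most $e^{-p/\Lambda(n,q)}\le q^{-n-1}$. There are fewer than $q^{n+1}$ such strings, so some outcome covers them all. Restricting the token sets to the candidates of a treebank, or to $U_n$, gives the upper bounds.

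By Lemma 5, there is a treebank in which every member of $U_n$ is a gold constituent. So for the lower bounds it suffices to consider strongly compatible sets $C_1,\dots,C_p$ that cover $U_n$.

Put $m=\lfloor n/6\rfloor$ and $k=\lfloor n/12\rfloor$, so that $2m+2k\le n/2$. Fix $(u,v)\in\mathcal S_m$, and let $I$ be the set of indices $i$ such that $C_i$ uses $(u,v)$. Lemma 2(2) with $\ell=m$ gives a set $D$ with $|D|\ge q^{2k}/n^2$.

We bound $|I|$ by the standard argument for arc colorings of digraphs [7]. For $r\in D$, let

$$I_r=\{i\in I: r\text{ is a proper prefix of a member of }C_i\}.$$

If $r,s\in D$ are distinct, then by Lemma 2(1) some string of $U_n$ fits $(r,s)$. A set $C_i$ containing that string uses $(u,v)$. It also has $r$ as a proper prefix and $s$ as a proper suffix of a member. Strong compatibility gives $i\in I_r\setminus I_s$. The sets $I_r$ are therefore distinct, and

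$$|I|\ge\log_2|D|\ge2k\log_2q-2\log_2n=\Bigl(\frac16-o(1)\Bigr)n\log_2q.$$

Now take the weighting of $\mathcal S_m$ from Theorem 4. Its total weight is at least $(1/9-o(1))\Lambda(n,q)$. Each $C_i$ uses pairs of total weight at most 1, while each pair is used by at least $(1/6-o(1))n\log_2q$ of the sets. Double counting gives the lower bound for $p$. □

Table 1 compares these results with the unweighted problem.

**Table 1.** Three measures of the conflicts among unbordered strings, for a fixed alphabet.

| Quantity | Growth | Source |
|---|---|---|
| Size of $U_n$ divided by the size of a largest non-overlapping code | $\Theta(n)$ | [8,11] |
| Price of strong compatibility | $\bigl(1-\frac1{2\lceil q/2\rceil}-o(1)\bigr)n^2$ | Theorem 5 |
| Grammars needed to recover every bracket | $\Theta(n^3\log q)$ | Theorem 6 |

## 6 Discussion

Our results can be read in terms of the conflict graph of [10], whose edges join overlapping strings. By linear programming duality [6], Theorem 2 and the weights in the proof of Theorem 5 show that its restriction to $U_n$ has fractional chromatic number $(1-o(1))\Lambda(n,q)$. Theorem 6 shows that the chromatic number is larger by a factor of order $n\log q$. This is the order of the logarithm of the number of vertices, the largest that such a gap can have.

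The bounds describe the worst case, and they do not change the figures computed for WSJ10. There, the optimal values of $W$ reported in [10] are 20042 and 16147, a ratio of about 1.24 that includes any loss from bordered constituents. Corollary 1 applies to the unbordered constituents of any corpus, but we have not evaluated it experimentally.

We have not determined the price for each finite $n\ge4$, nor the leading constant in Theorem 6. Also, Corollary 1 approximates the best $W$ or recall of a UWNTS-SC grammar within a factor of $n^2$ whenever the gold constituents have length at most $n$. Theorem 5 shows that no comparison with the total weight can improve this order. It leaves open whether another polynomial-time algorithm can.

## References

1. Berstel, J., Lauve, A., Reutenauer, C., Saliola, F.: Combinatorics on Words: Christoffel Words and Repetitions in Words. American Mathematical Society (2009)
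2. Blackburn, S.R.: A tight upper bound on non-overlapping codes. arXiv:2611.21913 (2026)
3. Chee, Y.M.: A proof of Blackburn's conjecture on non-overlapping codes. arXiv:2611.28776 (2026)
4. Chikhi, R., Jovičić, V., Kratsch, S., Medvedev, P., Milanič, M., Raskhodnikova, S., Varma, N.: Bipartite graphs of small readability. arXiv:1805.04765 (2018)
5. Clark, A.: PAC-learning unambiguous NTS languages. In: ICGI 2006. LNCS (LNAI), vol. 4201, pp. 59–71. Springer (2006)
6. Godsil, C., Royle, G.: Algebraic Graph Theory, Chapter 7. Springer (2001)
7. Harner, C.C., Entringer, R.C.: Arc colorings of digraphs. Journal of Combinatorial Theory, Series B 13, 219–225 (1972)
8. Levenshtein, V.I.: Maximum number of words in codes without overlaps. Problems of Information Transmission 6(4), 355–357 (1970)
9. Lothaire, M.: Combinatorics on Words. Addison-Wesley (1983)
10. Luque, F.M., Infante-Lopez, G.: Bounding the maximal parsing performance of Non-Terminally Separated grammars. In: ICGI 2010. LNCS (LNAI), vol. 6339, pp. 135–147. Springer (2010)
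11. Nielsen, P.T.: A note on bifix-free sequences. IEEE Transactions on Information Theory 19, 704–706 (1973)
12. Stanovnik, L., Moškon, M., Mraz, M.: In search of maximum non-overlapping codes. Designs, Codes and Cryptography 92, 1299–1326 (2024). Numbering as in arXiv:2307.12593
13. Zakharov, D.: An isoperimetric inequality for word overlap. arXiv:2602.20143 (2026)
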